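# Hierarchical Federated Learning with Unequal Pruning: Weak Clusters Shrink the Required Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning-enabled hierarchical federated learning (PHFL) sorts clients into virtual clusters (VCs) by capability, and different VCs upload magnitude-pruned models of different sizes. Existing analyses count the smaller models as a cost. We ask whether they can help, and how many distinct sizes are worth having. Consider losses with condition number $\chi$ and an $s$-sparse minimizer, and $V$ VCs that are averaged every $\kappa_1\le\chi$ rounds. When clients take a gradient step and then prune, we show that the smallest model size that guarantees convergence is $\Theta\big(s\kappa_1\chi(\chi/\kappa_1)^{1/(2^V-1)}\big)$, with absolute constants. For bounded $\kappa_1$, one common size needs order $s\chi^2$ weights, two sizes need $s\chi^{4/3}$, three need $s\chi^{8/7}$, and about $\log\log\chi$ sizes need $s\chi$. A network that gets stuck can therefore be made to converge by pruning more and reweighting its VCs. The upper bound also covers stochastic gradients and non-IID data.

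## I. Introduction

Federated learning (FL) minimizes a weighted average of client losses by alternating local training with model averaging [2]. In a wireless network, the averaging is spread over several tiers and the uplink may be unable to carry a full model. Pervej, Jin and Dai [1] address both issues with PHFL. Clients discard their smallest weights, and each small base station (sBS) groups clients of similar capability into VCs. A VC runs $\kappa_1$ rounds on its own before the sBS averages it with the other VCs, with zeros in place of the discarded weights.

The pruning error in [1] grows with the pruning ratios, and the resource allocation there penalizes their weighted sum. In this view, a VC with a small model is a concession to the hardware. We ask the opposite question.

*Suppose that every client can afford $k$ weights. Can it pay to give some VCs fewer? If so, how does the gain depend on the number of VCs and on how long they stay apart?*

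### A. Related Work

The convergence bounds for heterogeneous pruning in [1], [3], [4] contain an additive term proportional to a pruning error times the squared norm of the model. They cannot show a gain from pruning more. For low-rank adapters, unequal sizes have been studied as a cause of rank collapse [5]. Averages of pruned models were studied empirically in [6].

A gradient step followed by magnitude pruning is iterative hard thresholding. Jain *et al.* [7] showed that $O(s\chi^2)$ retained weights suffice to compete with every $s$-sparse model, and Liu and Barber [8] showed that this order is necessary. Shen and Li [9] proved that keeping $k$ weights can multiply the squared distance to an $s$-sparse target by $1+\Theta(\sqrt{s/k})$, and by no more. The federated methods of Tong *et al.* [10] likewise assume $k=\Omega(s\chi^2)$.

The closest works are [8] and Axiotis and Sviridenko [11]. Both reach size $O(s\chi)$ on a single machine, by shrinking the retained weights and by adaptive regularization, respectively. The idea that shrinkage removes bad fixed points is theirs. Lin *et al.* [12] show that a smaller power of the restricted condition number is conditionally hard to achieve. To our knowledge, no subquadratic guarantee was known for plain pruning and averaging, and the dependence on the number of sizes has not been studied.

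### B. Our Contributions

- We determine the smallest sufficient model size for every number of VCs $V$ and every period $\kappa_1\le\chi$:
$$k^\star(V,\kappa_1)=\Theta\Big(s\,\kappa_1\chi\,(\chi/\kappa_1)^{\frac1{2^V-1}}\Big).\tag{1}$$
The average size obeys the same law.
- We prove linear convergence, up to noise and bias terms, under one explicit condition on the sizes and aggregation weights. The key is an inequality showing that unequal sizes compensate for one another's pruning errors.
- Our converse shows that a fixed number of equally weighted VCs still needs quadratic size, and that the gain disappears when $\kappa_1$ reaches $\chi$.
- We show that unequal sizes also help the lottery-ticket update of [1], with one look-ahead step, one local step and a small learning rate.

Section II gives the model and Section III the convergence analysis. Section IV solves the design problem, Section V treats the lottery-ticket update and compares results, and Section VI concludes. All proofs are in the supplementary materials.

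## II. System Model

### A. Network Model

A *cell* consists of an sBS and its $V$ VCs. VC $j$ has a fixed pruning ratio $\delta_j$, so it retains $k_j=(1-\delta_j)d$ of the $d$ weights. Its aggregation weight is $\alpha_j>0$, where $\sum_j\alpha_j=1$. We order the VCs so that $1\le k_1<\dots<k_V$ and call $(k_j,\alpha_j)_{j\le V}$ a *design*. All cells use the same design. We write $A_j=\alpha_1+\dots+\alpha_j$ and $A_0=0$.

Let $\operatorname{avg}_i$ denote the weighted average over the clients of a VC, and let $f_j$ be that average of their losses. The network weight $\omega_j$ of a VC is $\alpha_j$ times the weight of its cell. Sums weighted by $\omega_j$ run over all VCs of all cells, and the global loss is $f=\sum\omega_jf_j$.

### B. Pruning and Aggregation

Let $H_k$ keep the $k$ entries of largest magnitude and zero the others, with a fixed rule for ties. For $k\ge d$ it is the identity. In one *VC round*, client $i$ of VC $j$ computes a stochastic gradient $g_i$ at the VC model $\mathbf w_j$, and
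$$\mathbf x_i=H_{k_j}\big(\mathbf w_j-\eta g_i\big),\qquad \mathbf w_j\leftarrow\operatorname{avg}_i\mathbf x_i.\tag{2}$$

After $\kappa_1$ VC rounds, the sBS replaces every $\mathbf w_j$ by $\sum_j\alpha_j\mathbf w_j$. This completes a *cell round*. Each macro base station averages its cells every $\kappa_2$ cell rounds. The server averages all cells every $\Pi=\kappa_1\kappa_2\kappa_3$ VC rounds, which completes a *global round*. Both averages use the cell weights. All models start at $\mathbf w^0$, and $\mathbf w^T$ is the global model after $T$ VC rounds.

The hierarchy and the mask are those of [1] with one look-ahead step. As in [10], the client keeps that step instead of rewinding it. Rewinding is treated in Section V.

## III. Convergence Analysis

### A. Assumptions

1. Each $f_j$ is $\mu$-strongly convex and $\beta$-smooth. We put $\chi=\beta/\mu$.
2. Given the past, $\mathbb E[\operatorname{avg}_ig_i]=\nabla f_j(\mathbf w_j)$ and $\mathbb E[\operatorname{avg}_i\|g_i-\nabla f_j(\mathbf w_j)\|^2]\le\sigma^2$.
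3. The target $\mathbf y$ has at most $s\ge1$ nonzero entries, and $\sum\omega_j\|\nabla f_j(\mathbf y)\|^2\le\zeta^2$.

Thus $\sigma$ covers sampling noise and heterogeneity within a VC, and $\zeta$ covers heterogeneity across VCs. An instance is *exact* if $\sigma=\zeta=0$. The VCs of an exact instance may have different losses, but all are minimized at $\mathbf y$.

### B. Convergence Analysis

For $\lambda\in(0,1]$ and a design with $k_1>s$, define
$$Q_j=\lambda+A_j,\qquad k_0=s,\qquad I(\lambda)=\sum_{j=1}^V\frac{Q_j^2}{Q_{j-1}\,(k_j-k_{j-1})}.\tag{3}$$

**Theorem 1.** *Let $\eta\le1/(4\beta)$ and $\lambda=\kappa_1\eta\mu\le1$. Suppose that $k_1>s$ and*
$$I(\lambda)\le\frac{2^{-14}\lambda}{s\kappa_1^2}.\tag{4}$$
*Put $T_0=\max\{1/(\eta\mu),\Pi\}$. For every $\mathbf w^0$ and every multiple $T$ of $\Pi$,*
$$\mathbb E\|\mathbf w^T-\mathbf y\|^2\le e^{-T/(273T_0)}\|\mathbf w^0-\mathbf y\|^2+O\big(T_0\eta^2[\kappa_1^2\sigma^2+\Pi^2\zeta^2]\big)+O\Big(\frac{T_0\eta}{\mu}\|\nabla f(\mathbf y)\|^2\Big),\tag{5}$$
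*with absolute constants.*

**Remark 1.** When $\Pi\le1/(\eta\mu)$, the second term of (5) is proportional to $\eta/\mu$, as is usual for a constant learning rate. The third term vanishes when $\mathbf y$ minimizes $f$. On exact instances the convergence is linear, with no pruning error. Condition (4) does not involve $d$, $\kappa_2$ or $\kappa_3$, but it calls for larger models as $\eta$ decreases.

Pruning can move a model away from $\mathbf y$ only by discarding coordinates in the support of $\mathbf y$. The damage is proportional to the smallest retained magnitude. The next lemma bounds this damage by the disagreement among the uploads and a small multiple of the squared error.

**Lemma 1.** *Let $k_1>s$. Let $J$ be a random index with $\Pr(J=j)=\alpha_j$, and let $X$ be a square-integrable random vector with at most $k_J$ nonzero entries. Let $\tau$ be the $k_J$-th largest magnitude in $X$, and let $\bar X=\mathbb EX$. Then*
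$$\mathbb E\big[\tau\|X-\mathbf y\|\big]\le\sqrt{2I(\lambda)/\lambda}\,\Big(\mathbb E\|X-\bar X\|^2+\lambda\|\bar X-\mathbf y\|^2\Big).\tag{6}$$

**Remark 2.** A model with large $\tau$ has $k_J$ large entries, so it is far from every smaller model. Averaging then lowers the mean squared distance to $\mathbf y$ by exactly the variance. The smallest VC has no smaller peer, and there the target itself plays that role, with size $s$ and weight $\lambda$. This is why the smallest VC should have little weight.

**Corollary 1.** *If $k_1>s$ and $8sI(\lambda)\le\lambda<1$, then for all $\mathbf z_1,\dots,\mathbf z_V$,*
$$\Big\|\sum_j\alpha_jH_{k_j}(\mathbf z_j)-\mathbf y\Big\|^2\le\frac1{1-\lambda}\sum_j\alpha_j\|\mathbf z_j-\mathbf y\|^2.\tag{7}$$

## IV. Joint Problem Formulation and Solution

### A. Problem Formulation

Fix $s,\mu,\beta$, the cells and the periods. A design and a learning rate $0<\eta\le1/(4\beta)$ *succeed* if $\mathbf w^T\to\mathbf y$ on every exact instance, in every dimension and from every $\mathbf w^0$. Let $k^\star(V,\kappa_1)$ be the minimum of the largest model size over all successful choices with at most $V$ VCs per cell. The sizes, the weights and the learning rate are thus optimized jointly.

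### B. Problem Solution

We first make the index (3) small.

**Lemma 2.** *For every $V\ge1$, $\lambda\in(0,1]$ and $Z\ge s/\lambda$, there is an explicit design with at most $V$ VCs, with $k_1>s$ and $I(\lambda)\le1/Z$, whose sizes are at most $75Z\lambda^{-1/(2^V-1)}$.*

Its cumulative weights follow a square-root recursion, like the minimax grids of batched bandits [13]. With two VCs, the smaller one has weight $\lambda^{1/3}/4$. The next theorem shows that the weights cannot grow much faster than this recursion allows.

**Theorem 2.** *Let $\kappa_1\le\chi$ and $\lambda=\kappa_1/\chi$. A design fails for every $\eta\le1/(4\beta)$ if $k_1<s$, or if some $j$ satisfies*
$$A_{j-1}\le\frac12,\qquad A_j\ge\frac\lambda2,\qquad k_j\le2^{-31}s\kappa_1\chi\,\frac{A_j^2}{\lambda+A_{j-1}}.\tag{8}$$

Together, these results solve the design problem.

**Corollary 2.** *Equation (1) holds for all $V\ge1$ and $1\le\kappa_1\le\chi$, with absolute constants. It also holds if the largest size is replaced by the average size $\sum_j\alpha_jk_j$.*

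**Remark 3.** The last factor in (1) is at most $2$ once $V\ge\log_2(1+\log_2(\chi/\kappa_1))$. Further VCs then gain only a constant, and the size is proportional to the period $\kappa_1$.

**Remark 4.** For the equal weights $\alpha_j=1/V$ used in [1], Theorem 2 with $j=1$ forces $k_1=\Omega(s\chi^2/V^2)$ whenever $V\le2\chi/\kappa_1$. With few VCs, the gain requires unequal weights as well as unequal sizes.

**Remark 5.** By Lemma 2 with $Z=8s/\lambda$, the factor in (7) can be made $1+O\big((s/k)^{1-2^{-V}}\big)$ with sizes at most $k$, for large $k/s$. For $V\ge2$ this is below the tight single-size factor of [9].

## V. Discussions

### A. The Lottery-Ticket Update

In [1], the client uses the look-ahead only to choose a mask, then rewinds and trains the masked model. Let $\mathbf m$ be the mask of $H_{k_j}(\mathbf w_j-\eta\nabla f_j(\mathbf w_j))$. With one look-ahead step and one local step, the update on an exact instance is
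$$\mathbf w_j\leftarrow\mathbf m\odot\big(\mathbf w_j-\eta\nabla f_j(\mathbf m\odot\mathbf w_j)\big).\tag{9}$$

**Theorem 3.** *Use (9) in place of (2), with $\eta\le\min\{1/(20\kappa_1\beta),\,2^{-10}\mu/\beta^2\}$ and $\lambda=\kappa_1\eta\mu$.*

1. *If $k_1>s$ and (4) holds, then $\mathbf w^T\to\mathbf y$ on every exact instance and from every $\mathbf w^0$.*
2. *If $\chi\ge3$ and all clients have one size $k<s/(3\eta\mu)^2$, then some exact instance has a fixed point other than $\mathbf y$.*

For bounded $\kappa_1$, one size therefore needs $\Omega(s(\eta\mu)^{-2})$ weights, whereas $V$ sizes need only $O\big(s(\eta\mu)^{-1-1/(2^V-1)}\big)$.

### B. Baseline Comparisons

The table lists the required sizes for bounded $\kappa_1$.

| Method | Size |
|---|---|
| Plain pruning, one size [7], [8], [10] | $\Theta(s\chi^2)$ |
| Shrinkage or adaptive regularization, one machine [8], [11] | $O(s\chi)$ |
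| Plain pruning, two VCs | $\Theta(s\chi^{4/3})$ |
| Plain pruning, three VCs | $\Theta(s\chi^{8/7})$ |
| Plain pruning, about $\log_2\log_2\chi$ VCs | $\Theta(s\chi)$ |

The guarantees in [7], [8], [11] concern loss values under restricted convexity, while ours concern distance under global strong convexity. Our constants are large and not optimized, so the separations are asymptotic, and we report no simulations. Theorem 2 is a worst-case statement about update (2), including its initial model. It does not apply to other protocols.

## VI. Conclusion

Unequal pruning reduces the model size that hierarchical FL needs, and (1) gives the exact order of the reduction in the number of VCs and their aggregation period. We assumed fixed pruning ratios, reliable links and one local step per round. The tight law for the lottery-ticket update and for longer local training remains open.

# Supplementary Materials

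**Additional Notations.** We write $K=\kappa_1$ and $S=\operatorname{supp}\mathbf y$. Magnitudes of rank larger than $d$ are read as zero. A convex $\beta$-smooth function $h$ satisfies [14, Thm. 2.1.5]
$$\|\nabla h(\mathbf a)-\nabla h(\mathbf b)\|^2\le\beta\langle\nabla h(\mathbf a)-\nabla h(\mathbf b),\mathbf a-\mathbf b\rangle.$$
In particular, our gradient steps are nonexpansive.

Let $\mathbf x=H_k(\mathbf z)$ and $\mathbf r=\mathbf z-\mathbf x$, and let $\tau$ be the $k$-th largest magnitude in $\mathbf x$. The supports of $\mathbf r$ and $\mathbf x$ are disjoint, so $\langle\mathbf r,\mathbf y\rangle=\langle\mathbf r_S,\mathbf y-\mathbf x\rangle$. Since $\|\mathbf r\|_\infty\le\tau$,
$$\|\mathbf x-\mathbf y\|^2=\|\mathbf z-\mathbf y\|^2-\|\mathbf r\|^2+2\langle\mathbf r,\mathbf y\rangle\le\|\mathbf z-\mathbf y\|^2-\|\mathbf r\|^2+2\sqrt s\,\tau\|\mathbf x-\mathbf y\|.\tag{10}$$

## Appendix A: Proof of Theorem 1

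### 1. One cell round

Let $h_j(\mathbf w)=f_j(\mathbf w)-f_j(\mathbf y)-\langle\nabla f_j(\mathbf y),\mathbf w-\mathbf y\rangle$, which has minimum $0$ at $\mathbf y$. Consider a cell round that starts from $\mathbf w_j^0=\mathbf w$ for all $j$. For $0\le t<K$, write (2) as
$$\mathbf z_i^t=\mathbf w_j^t-\eta\nabla h_j(\mathbf w_j^t)-\mathbf u_i^t,\qquad\mathbf x_i^t=H_{k_j}(\mathbf z_i^t),\qquad\mathbf w_j^{t+1}=\operatorname{avg}_i\mathbf x_i^t.$$
The round ends at $\bar{\mathbf w}=\sum_j\alpha_j\mathbf w_j^K$. With $\mathbf e_j^t=\mathbf w_j^t-\mathbf y$, define
$$G_j^t=\eta\langle\nabla h_j(\mathbf w_j^t),\mathbf e_j^t\rangle,\qquad M_j^t=\operatorname{avg}_i\|\mathbf x_i^t-\mathbf w_j^t\|^2,$$
$$N_j^t=\operatorname{avg}_i\|\mathbf u_i^t\|^2,\qquad L_j^t=\langle\operatorname{avg}_i\mathbf u_i^t,\mathbf e_j^t\rangle.$$
By Assumption 1, $G_j^t$ is at least each of $\eta\mu\|\mathbf e_j^t\|^2$, $\eta h_j(\mathbf w_j^t)$ and $(\eta/\beta)\|\nabla h_j(\mathbf w_j^t)\|^2$.

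Let $G,M,N,L$ be the sums $\sum_j\alpha_j\sum_{t=0}^{K-1}$ of these quantities, and put
$$B=\sum_j\alpha_j\|\mathbf w_j^K-\bar{\mathbf w}\|^2,\qquad R=B+G+M/2.$$

**Lemma 3.** *Under the conditions of Theorem 1, for arbitrary vectors $\mathbf u_i^t$,*
$$\|\bar{\mathbf w}-\mathbf y\|^2\le\|\mathbf w-\mathbf y\|^2-R/2+5K^2N-2L,\tag{11}$$
$$\lambda\|\bar{\mathbf w}-\mathbf y\|^2\le34R+6K^2N.\tag{12}$$

*Proof.* Choose a VC $J$ with probabilities $\alpha_j$, a round $t$ uniformly, and a client of that VC according to its weight. Let $X$ be that client's upload in round $t$, and let $\tau$ be as in Lemma 1.

*Step 1: distance to the target.* Drop the indices and let $\mathbf d=\eta\nabla h(\mathbf w)+\mathbf u$, so that $\mathbf z=\mathbf w-\mathbf d$. Since $\mathbf x-\mathbf w=-\mathbf d-\mathbf r$, we have $-\|\mathbf r\|^2\le\|\mathbf d\|^2-\frac12\|\mathbf x-\mathbf w\|^2$. Then (10) gives
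$$\|\mathbf x-\mathbf y\|^2\le\|\mathbf e\|^2-2\langle\mathbf d,\mathbf e\rangle+2\|\mathbf d\|^2-\tfrac12\|\mathbf x-\mathbf w\|^2+2\sqrt s\,\tau\|\mathbf x-\mathbf y\|.$$
Here $2\|\mathbf d\|^2\le4\eta^2\|\nabla h\|^2+4\|\mathbf u\|^2\le G_j^t+4\|\mathbf u\|^2$.

Average over clients, apply Jensen's inequality, and sum over $t$ and $j$. Since $\|\bar{\mathbf w}-\mathbf y\|^2=\sum_j\alpha_j\|\mathbf e_j^K\|^2-B$, we obtain
$$\|\bar{\mathbf w}-\mathbf y\|^2\le\|\mathbf w-\mathbf y\|^2-R+4N-2L+2K\sqrt s\,\mathbb E\big[\tau\|X-\mathbf y\|\big].\tag{13}$$

*Step 2: the uploads are close to $\bar{\mathbf w}$.* Fix $j$ and drop it from the notation. Let $\Delta^t=\mathbf w^{t+1}-\mathbf w^t$ and $W^{t+1}=\operatorname{avg}_i\|\mathbf x_i^t-\mathbf w^{t+1}\|^2$, so that $M^t=W^{t+1}+\|\Delta^t\|^2$.

Let $t\ge1$. The vector $\mathbf x_i^t$ is a nearest $k_j$-sparse point to $\mathbf z_i^t$, and the previous uploads are $k_j$-sparse. Hence
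$$\|\mathbf x_i^t-\mathbf z_i^t\|^2\le\operatorname{avg}_{i'}\|\mathbf x_{i'}^{t-1}-\mathbf z_i^t\|^2=W^t+\|\mathbf w^t-\mathbf z_i^t\|^2.$$
Expanding the left side around $\mathbf w^t$ and averaging over $i$ gives
$$M^t+2\eta\langle\nabla h(\mathbf w^t),\Delta^t\rangle\le W^t+2\sqrt{M^tN^t}\le W^t+M^t/K+KN^t.$$
Put $F^t=2\eta h(\mathbf w^t)+W^t$. Smoothness and $\eta\beta\le1/4$ yield
$$\tfrac34\|\Delta^t\|^2\le F^t-F^{t+1}+M^t/K+KN^t.$$
Multiply by $t$ and sum over $1\le t<K$. We have $\sum_tt(F^t-F^{t+1})\le\sum_tF^t$ and $F^t\le2G^t+M^{t-1}$, so
$$\tfrac34\sum_{t=1}^{K-1}t\|\Delta^t\|^2\le\sum_{t=0}^{K-1}\big(2G^t+2M^t+K^2N^t\big).$$
By Cauchy–Schwarz, $\|\mathbf w^t-\mathbf w^K\|^2\le K\sum_{t'=t}^{K-1}\|\Delta^{t'}\|^2$. Therefore
$$\frac1K\sum_{t=0}^{K-1}\operatorname{avg}_i\|\mathbf x_i^t-\mathbf w^K\|^2=\frac1K\sum_{t=1}^{K}\big(W^t+\|\mathbf w^t-\mathbf w^K\|^2\big)\le\sum_{t=0}^{K-1}M^t+\sum_{t=1}^{K-1}t\|\Delta^t\|^2.$$
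Combining the last two bounds and averaging over $j$ gives
$$\mathbb E\|X-\bar{\mathbf w}\|^2\le2B+2\Big(\tfrac83G+\tfrac{11}3M+\tfrac43K^2N\Big)\le15R+3K^2N.\tag{14}$$

*Step 3: the pruning term.* Since $\lambda=K\eta\mu$ and $\eta\mu\le1/4$,
$$\lambda\,\mathbb E\|X-\mathbf y\|^2\le2\lambda\Big(\frac MK+\frac G{K\eta\mu}\Big)\le2R.\tag{15}$$
By (14) and (15), the bracket in (6) is at most $17R+3K^2N$. By (4), $2K\sqrt s\sqrt{2I/\lambda}\le2^{-11/2}<1/45$. Lemma 1 therefore bounds the last term of (13) by $R/2+K^2N$, which proves (11).

Finally, $\|\bar{\mathbf w}-\mathbf y\|^2\le2\mathbb E\|X-\bar{\mathbf w}\|^2+2\mathbb E\|X-\mathbf y\|^2$. Together with (14), (15) and $\lambda\le1$, this proves (12). ∎

### 2. The upper tiers

Let $E_r=\sum\omega_j\|\mathbf w_j-\mathbf y\|^2$ at the start of cell round $r$. Let $N_r$ and $L_r$ be the weighted averages of $N$ and $L$ over the cells. Let $R_r$ be the weighted average of $R$, plus the decrease of $\sum\omega_j\|\mathbf w_j-\mathbf y\|^2$ caused by any upper-tier averaging after round $r$. That decrease is a variance, so it is nonnegative.

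Put $\vartheta=K/(272T_0)\le\lambda/272$. Lemma 3 gives
$$(1+\vartheta)E_{r+1}\le E_r-\tfrac38R_r+6K^2N_r-2L_r.\tag{16}$$
For update (2), $\mathbf u_i^t=\eta(g_i-\nabla f_j(\mathbf w_j^t))+\eta\nabla f_j(\mathbf y)$. Assumptions 2 and 3 give $\mathbb EN_r\le K\eta^2(\sigma^2+\zeta^2)$, and the first part of $\mathbf u_i^t$ contributes nothing to $\mathbb EL_r$.

Split the second part using $\nabla f_j(\mathbf y)=\nabla f(\mathbf y)+\mathbf b_j$, where $\sum\omega_j\mathbf b_j=0$ and $\sum\omega_j\|\mathbf b_j\|^2\le\zeta^2$. First,
$$2\eta|\langle\nabla f(\mathbf y),\mathbf e_j^t\rangle|\le G_j^t/8+8(\eta/\mu)\|\nabla f(\mathbf y)\|^2.$$

Next, fix a global round with initial model $\mathbf w^\circ$, and let $\mathcal R$ be the sum of its $R_r$. During this round, a VC model makes at most $2\Pi$ moves: the steps $\Delta^t$, and one averaging jump per cell round. The weighted squared length of a jump equals the decrease of $\sum\omega_j\|\mathbf w_j-\mathbf y\|^2$ that it causes. Also $\|\Delta^t\|^2\le M^t$. The weighted squared lengths of all moves thus sum to at most $2\mathcal R$.

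It follows that $\sum\omega_j\|\mathbf w_j^t-\mathbf w^\circ\|^2\le4\Pi\mathcal R$ throughout the round. Hence
$$2\eta\Big|\sum\omega_j\langle\mathbf b_j,\mathbf e_j^t\rangle\Big|=2\eta\Big|\sum\omega_j\langle\mathbf b_j,\mathbf w_j^t-\mathbf w^\circ\rangle\Big|\le\frac{\mathcal R}{8\Pi}+32\Pi^2\eta^2\zeta^2.$$

Substituting these bounds into (16) gives
$$(1+\vartheta)\mathbb EE_{r+1}\le\mathbb EE_r-\tfrac14\mathbb ER_r+\frac K{8\Pi}\mathbb E\mathcal R+K\xi,$$
where $\xi=6K^2\eta^2(\sigma^2+\zeta^2)+32\Pi^2\eta^2\zeta^2+8(\eta/\mu)\|\nabla f(\mathbf y)\|^2$.

Multiply by $(1+\vartheta)^r$ and sum over $0\le r<T/K$. Within a global round, these multipliers differ by a factor of at most $e^{\Pi/(272T_0)}<2$. The terms in $R_r$ and $\mathcal R$ therefore have a nonpositive total in each global round. We conclude that
$$\mathbb EE_{T/K}\le(1+\vartheta)^{-T/K}E_0+272T_0\xi.$$
Since $\ln(1+\vartheta)\ge\vartheta/(1+\vartheta)\ge K/(273T_0)$, this proves (5). ∎

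## Appendix B: Proofs of Lemma 1 and Corollary 1

Let $D$ be the bracket in (6). For a vector $\mathbf a$, let $\mathbf a^*$ list its magnitudes in decreasing order. The rearrangement inequality gives $\|\mathbf a^*-\mathbf b^*\|\le\|\mathbf a-\mathbf b\|$. Writing $a_p=\bar X^*_p$, we get
$$D\ge\sum_p\Big[\mathbb E(X^*_p-a_p)^2+\lambda(y^*_p-a_p)^2\Big].$$

Take $k_{j-1}<p\le k_j$. Then $y_p^*=0$. Moreover, $X_p^*=0$ when $J<j$, and $X_p^*\ge\tau$ when $J=j$. For all real $x$ and $a$,
$$Q_{j-1}a^2+\alpha_j(x-a)^2\ge\frac{\alpha_jQ_{j-1}}{Q_j}x^2.$$
With $n_j=k_j-k_{j-1}$ and $\bar\tau_j^2=\mathbb E[\tau^2\mid J=j]$, it follows that
$$D\ge\sum_j\frac{n_j\alpha_jQ_{j-1}}{Q_j}\,\bar\tau_j^2.$$

Since $\alpha_j\le Q_j$ and $\lambda\le Q_j$, we obtain two bounds, the first by Cauchy–Schwarz:
$$(\mathbb E\tau)^2\le\Big(\sum_j\alpha_j\bar\tau_j\Big)^2\le D\sum_j\frac{\alpha_jQ_j}{n_jQ_{j-1}}\le ID,\qquad\lambda\mathbb E\tau^2\le D\max_j\frac{\lambda Q_j}{n_jQ_{j-1}}\le ID.$$
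Therefore
$$\begin{aligned}\mathbb E[\tau\|X-\mathbf y\|]&\le\mathbb E\tau\,\|\bar X-\mathbf y\|+\sqrt{\mathbb E\tau^2\;\mathbb E\|X-\bar X\|^2}\\&\le\sqrt{ID/\lambda}\,\Big(\sqrt\lambda\,\|\bar X-\mathbf y\|+\sqrt{\mathbb E\|X-\bar X\|^2}\Big)\le\sqrt{2I/\lambda}\,D.\end{aligned}$$
This proves Lemma 1.

For Corollary 1, take $X=H_{k_J}(\mathbf z_J)$. By (10), (6) and $8sI\le\lambda$,
$$\|\bar X-\mathbf y\|^2+\mathbb E\|X-\bar X\|^2=\mathbb E\|X-\mathbf y\|^2\le\mathbb E\|\mathbf z_J-\mathbf y\|^2+D.$$
The variance cancels, leaving (7). ∎

## Appendix C: Proof of Lemma 2

Use $V'=\min\{V,\lceil\lambda^{-1/2}\rceil\}$ VCs, and put $\Lambda=\lambda^{-1/(2^{V'}-1)}\ge1$. If $V'<V$, then $1/\lambda\le V'^2\le2^{2^{V'}-1}$, so $\Lambda\le2$. In either case, $\Lambda\le2\lambda^{-1/(2^V-1)}$.

For $0\le j\le V'$, let
$$a_j=4^{-(V'-j)}\Lambda^{1-2^{V'-j}}.$$
These numbers increase strictly, with $a_0\le\lambda$, $a_{V'}=1$ and $a_j^2/a_{j-1}=4^{1-(V'-j)}\Lambda$. Choose the weights so that $A_j=a_j$ for $j\ge1$.

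Put $c_j=Q_j/\sqrt{Q_{j-1}}$ and $C=\sum_jc_j$. Since $Q_{j-1}\ge\max\{\lambda,a_{j-1}\}$,
$$c_j\le\sqrt\lambda+2^{1-(V'-j)}\sqrt\Lambda,\qquad C\le V'\sqrt\lambda+4\sqrt\Lambda\le6\sqrt\Lambda.$$
Set $k_j-k_{j-1}=\lceil ZCc_j\rceil$. Then $I\le\sum_jc_j/(ZC)=1/Z$, and
$$k_{V'}\le s+V'+36Z\Lambda\le75Z\lambda^{-1/(2^V-1)}.\qquad∎$$

## Appendix D: Proof of Theorem 2

Give all cells the same losses, so that upper-tier averaging has no effect. Let $\mathbf y$ have $s$ entries equal to $s^{-1/2}$ and all other entries zero.

If $k_1<s$, take every loss to be $\frac\mu2\|\mathbf w-\mathbf y\|^2$ and start at $0$. All models stay coordinatewise between $0$ and $\mathbf y$. After every VC round, the model of VC $1$ has a zero in $S$. Hence $\|\mathbf w^T-\mathbf y\|\ge\alpha_1/\sqrt s$.

Now assume $k_1\ge s$ and (8). Put
$$A=A_j,\qquad A'=A_{j-1},\qquad c=1+A'/\lambda\le1+\chi/2,\qquad\varepsilon=\eta\mu\le1/(4\chi).$$
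The last condition in (8) gives
$$\chi A\ge2^{31/2}\sqrt{ck_j/s}\ge46340\sqrt{ck_j/s}\ge46340.\tag{17}$$

### 1. The instance

Write $\mathbf w=(p,\mathbf v,\mathbf w_S)$, where $p\in\mathbb R$, $\mathbf v\in\mathbb R^n$ and $n=k_j-1$. Any further coordinates stay at zero. The entries of $\mathbf v$ are decoys that fill the models of VCs $1,\dots,j$. These VCs push $p$ up and always discard their progress on $S$. The larger VCs make progress by lowering $p$, and the two effects on $p$ offset each other.

Let $\theta=1/(3\sqrt{ck_j})$ and $\nu=22/A$, so that $cn\theta^2\le1$. Let $\Phi$ be a convex function with $\Phi'(t)=\min\{1,\max\{0,t\}\}$. Define
$$\frac{f_l(\mathbf w)}\mu=\frac12\|\mathbf w-\mathbf y\|^2+\frac c2\|\mathbf v-\theta p\mathbf 1\|^2+\begin{cases}\frac\nu2\big(p+12\langle\mathbf y,\mathbf w\rangle-12\big)^2,&l\le j,\\[2pt]\Phi\big(p+\langle\mathbf y,\mathbf w\rangle-1\big),&l>j.\end{cases}$$
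Every term is convex and has zero gradient at $\mathbf y$. By (17), the smoothness constant of $f_l/\mu$ is at most
$$1+(c+1)+145\nu\le\chi/2+3193/A\le\chi.$$
The instance is therefore exact. The same bound shows that $\gamma:=\varepsilon(1+c)$ and $\varepsilon(\nu+2)$ are at most $1/4$.

Let $\ell=\varepsilon\chi\theta/8\le\theta/32$. We show that a cell round maps
$$\mathcal C=\{\mathbf w:\ \mathbf w_S=0,\ \ 5\le p\le12,\ \ \ell\le v_a\le12\theta\text{ for all }a\}$$
into itself. Starting in $\mathcal C$ then gives $\|\mathbf w^T-\mathbf y\|\ge5$ for all $T$.

### 2. One gradient step

Suppose that $\mathbf w_S=0$, $2\le p\le12$ and $0\le v_a\le12\theta$ for all $a$. Let $(p',\mathbf v',\mathbf z_S)=\mathbf w-\eta\nabla f_l(\mathbf w)$. We have $v_a'=(1-\gamma)v_a+\varepsilon c\theta p$, and hence
$$(1-\gamma)v_a+\gamma\theta\le v'_a\le12\theta.\tag{18}$$
The $p$-derivative of the second term of $f_l/\mu$ is $c\theta\sum_a(\theta p-v_a)$, which lies in $[p-12,\,p]$. Therefore
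$$l>j:\quad p-\varepsilon(2p+1)\le p'\le12,\qquad\mathbf z_S=0;\tag{19}$$
$$l\le j:\quad p-2\varepsilon p+\varepsilon\nu(12-p)\le p'\le12,\qquad\mathbf z_S=\varepsilon\big(1+12\nu(12-p)\big)\mathbf y_S.\tag{20}$$
Both lower bounds on $p'$ are increasing in $p$.

### 3. One cell round

Start in $\mathcal C$, and note that $K\varepsilon\le\lambda/4\le\min\{1/4,A/2\}$. We argue by induction on the VC round $t\le K$. The bounds below keep each model in the range where (18)–(20) apply.

*VCs $l>j$.* The gradient step has at most $k_j$ nonzero entries, so nothing is pruned. By (19), $p\ge5-11\varepsilon t>2$ after $t$ rounds.

*VCs $l\le j$.* We claim that after $t$ rounds $\mathbf w_S=0$, $p\ge5+11\varepsilon t/A$, and at least $k_l-1$ decoys are at least $\ell$.

The claimed lower bound on $p$ never exceeds $10.5$. For $b\le10.5$, we have $\nu(12-b)-2b\ge33/A-21\ge11/A$. Thus (20) gives the next lower bound for $p'$. Since $p\ge5$, (20) and (17) show that every entry of $\mathbf z_S$ has magnitude at most
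$$\frac{1849\,\varepsilon}{A\sqrt s}<\frac{46340\,\varepsilon}{24A\sqrt s}\le\frac{\varepsilon\chi}{24\sqrt{ck_j}}=\ell.$$
By (18), a decoy that is at least $\ell$ remains so after the gradient step. Also $p'\ge5>12\theta$. Pruning therefore retains $p'$ and $k_l-1$ decoys of size at least $\ell$, and discards all of $S$. This proves the claim.

*Averaging.* The averaged model has $\mathbf w_S=0$ and satisfies the upper bounds in $\mathcal C$. Its first coordinate is at least
$$(1-A)(5-11\varepsilon K)+A(5+11\varepsilon K/A)\ge5.$$
The VCs $l\ge j$ have total weight $1-A'$ and retain every decoy throughout. Since $K\gamma\le(2\lambda+A')/4\le1$, we have $1-(1-\gamma)^K\ge K\gamma/2$. By (18), each decoy in these VCs ends at a value of at least
$$\ell+\big(1-(1-\gamma)^K\big)(\theta-\ell)\ge\ell+K\gamma\theta/4\ge(1+2A')\ell,$$
where the last step uses $K\gamma\ge\varepsilon\chi A'$. Its average is at least $(1-A')(1+2A')\ell\ge\ell$, because $A'\le1/2$. The averaged model lies in $\mathcal C$. ∎

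## Appendix E: Proof of Corollary 2

For the upper bound, take $\eta=1/(4\beta)$. Apply Lemma 2 with $\lambda=K/(4\chi)$ and $Z=2^{14}sK^2/\lambda=2^{16}sK\chi$. The resulting design satisfies (4), so it succeeds by Theorem 1. Its sizes are at most $300Z(\chi/K)^{1/(2^V-1)}$.

For the lower bound, take a successful design and put $\lambda=K/\chi$. Let $m\le V$ be the first index with $A_m>1/2$, and let $\Lambda=2^{31}k_m/(sK\chi)$. By Theorem 2, each $j\le m$ satisfies
$$A_j<\lambda/2\qquad\text{or}\qquad A_j^2<\Lambda(\lambda+A_{j-1}).$$
The second alternative holds at $j=m$, which gives $\Lambda>1/6$.

Put $b_j=\max\{A_j,\lambda\}$. We claim that $b_j^2\le6\Lambda b_{j-1}$ for $1\le j\le m$. If $b_j=\lambda$, this follows from $\lambda^2\le b_{j-1}$. Otherwise, $b_j^2=A_j^2\le2\Lambda b_{j-1}$.

Iterating $(b_j/6\Lambda)^2\le b_{j-1}/(6\Lambda)$, with $b_0=\lambda$ and $b_m>1/2$, gives
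$$(12\Lambda)^{-2^m}\le\frac\lambda{6\Lambda},\qquad\text{that is,}\qquad(12\Lambda)^{2^m-1}\ge\frac1{2\lambda}.$$
Since $12\Lambda>1$ and $m\le V$, we get $\Lambda\ge\lambda^{-1/(2^V-1)}/24$. This is the required bound on $k_m$. The largest size is at least $k_m$, and the average size is at least $(1-A_{m-1})k_m\ge k_m/2$. ∎

## Appendix F: Proof of Theorem 3

*Part 1.* Let $\mathbf z=\mathbf w-\eta\nabla f_j(\mathbf w)$ and $\mathbf x=H_{k_j}(\mathbf z)$. Update (9) returns $\mathbf x+\mathbf p$, where
$$\mathbf p=\eta\,\mathbf m\odot\big(\nabla f_j(\mathbf w)-\nabla f_j(\mathbf m\odot\mathbf w)\big),\qquad\|\mathbf p\|\le\eta\beta\|\mathbf w-\mathbf m\odot\mathbf w\|\le\eta\beta\|\mathbf w-\mathbf x\|.$$

Give each VC a virtual model $\hat{\mathbf w}$. It starts at $\mathbf w^0$, is set to $\mathbf x$ in each VC round, and undergoes the same averaging as $\mathbf w$. Put $\mathbf q=\mathbf w-\hat{\mathbf w}$. Gradient steps are nonexpansive, so
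$$\mathbf z=\hat{\mathbf w}-\eta\nabla f_j(\hat{\mathbf w})-\mathbf u\qquad\text{with }\|\mathbf u\|\le\|\mathbf q\|.$$
Lemma 3 therefore applies to the virtual models.

Let $G,M,N,L,R$ now denote their totals over the network and over any initial sequence of cell rounds. Let $P$ be the corresponding total of $\|\mathbf q\|^2$. Initially $\mathbf q=0$, and afterwards $\mathbf q$ is an average of the preceding vectors $\mathbf p$. Jensen's inequality gives $P\le2\eta^2\beta^2(M+P)$. Hence
$$N\le P\le8\eta^2\beta^2R,\qquad|L|\le\sqrt{NG/(\eta\mu)}\le\sqrt{8\eta\beta^2/\mu}\;R.$$

Summing (11) and using the bounds on $\eta$ yields
$$R/2\le\|\mathbf w^0-\mathbf y\|^2+5K^2N+2|L|\le\|\mathbf w^0-\mathbf y\|^2+0.1R+0.18R.$$
Thus $R\le5\|\mathbf w^0-\mathbf y\|^2$ for every horizon. The total of $\|\mathbf w-\mathbf y\|^2$ is at most $2G/(\eta\mu)+2P$, so it is bounded as well. Hence $\mathbf w^T\to\mathbf y$.

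*Part 2.* Let $\mathbf y$ and $\mathbf v$ be unit vectors with equal positive entries on disjoint sets $S$ and $S'$ of sizes $s$ and $k$. Give every VC the loss
$$\frac\mu2\|\mathbf w-\mathbf y\|^2+\frac\mu2\big\|\mathbf w_{S'}-(1-\langle\mathbf y,\mathbf w\rangle)\mathbf v\big\|^2.$$
It is $\mu$-strongly convex, $3\mu$-smooth and minimized at $\mathbf y$. At $\mathbf w=\mathbf v/2$, its gradient is $-\frac32\mu\mathbf y$.

The look-ahead entries on $S$ equal $3\eta\mu/(2\sqrt s)$, which is less than $1/(2\sqrt k)$. The mask is therefore $S'$, where the gradient vanishes. So $\mathbf v/2$ is a fixed point of (9). ∎
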